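# Polylogarithmic-Size Neural Networks for Convection–Diffusion Green's Functions with Gevrey Data and Nontrapping Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the diffusion $\nu$ is small, the Dirichlet Green's function of a convection–diffusion operator has a thin plume, boundary layers and shadow layers, all of which depend on the source point. We show that it is nevertheless represented by a small neural network (NN). We assume that the coefficients and the boundary are of Gevrey class (for example, analytic), that the reaction is nonnegative, and that no streamline stays in the closed domain forever. In every fixed dimension $d\ge2$ we construct a deep multiscale tanh network with $O(\log^C(1/(\nu\delta)))$ neurons. Used as an integral kernel, it solves the equation for every source $f\in L^2$ with $H^1$ error at most $\delta\|f\|_{L^2}$. Streamlines may touch the boundary to any order or run along it. The proof also gives an algorithm that, from a precomputed table of polylogarithmic length, evaluates the regularized Green's function in polylogarithmic time.

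**Keywords.** Green's function, multiscale neural networks, convection–diffusion, boundary layers, exponential convergence

**AMS subject classifications.** 65N80, 68T07, 35B25

## 1. Introduction

A network that represents the Green's function of a linear PDE can be reused for every right-hand side. The obstacle is that Green's functions are singular and vary on many scales. A common remedy [26] replaces the point source by the Gaussian
$$\mathcal N_\varepsilon(x,y)=(\varepsilon\sqrt\pi)^{-d}\exp(-|x-y|^2/\varepsilon^2)$$
and approximates the solution of
$$\mathcal LG_\varepsilon(\cdot,y)=\mathcal N_\varepsilon(\cdot,y)\ \text{ in }\Omega,\qquad G_\varepsilon(\cdot,y)=0\ \text{ on }\partial\Omega. \tag{1.1}$$

Hao, Li, Xi, Xu and Yang [14] proposed multiscale NNs (MSNNs) for this task, built from rescaled activations $\varepsilon^\alpha\sigma(\cdot/\varepsilon^\beta)$. For diffusion operators they bound the residual of (1.1) under Barron-space hypotheses, with a number of neurons that is a power of $1/\varepsilon$. They ask for a constructive proof, and point to Green's functions with more than two scales. Later work adds intermediate scales and convection [27], or subtracts a parametrix [5].

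We study the operator
$$\mathcal L=\nu\big(-\nabla\cdot(A\nabla)+b_0\cdot\nabla\big)+b\cdot\nabla+\kappa,\qquad 0<\nu\le1. \tag{1.2}$$
Here the singularity at $x=y$ is only part of the difficulty. A point source emits a plume of width $\sqrt\nu$, which ends in an outflow layer of width $\nu$. Where a streamline touches the boundary, further scales appear that depend on the order of contact, and a shadow layer is carried downstream. Separable approximation, which works well off the diagonal for diffusion operators [4], is poorly suited to this geometry. A separable kernel on $\Omega\times\Omega$ needs rank at least $c\nu^{-(d-1)/2}$ even for fixed accuracy (Remark 4.6).

Exponential convergence that is robust in $\nu$ is known for $hp$ finite elements in one dimension [20] and for planar reaction–diffusion problems [19]. Robust NN bounds are known in one dimension [22, 25] and for flat layer profiles [13]. Norm estimates for the Green's function are available on a square [8]. Tangency points on curved boundaries have been studied by asymptotic expansions in particular geometries [11, 15]. We know of no published polylogarithmic bound for (1.2) on general curved domains.

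*The main observation is that, near one streamline, the contact between flow and boundary is described by a single polynomial $\gamma$ in one variable.* Across a tube of width about $\sqrt\nu$, the normal velocity of the boundary changes by about $\sqrt\nu$, and diffusion controls a drift of that size. The singular structure in the tube is then located by the critical points and critical values of $\gamma$. No classification of tangencies is needed.

Our contributions, all under Assumption 2.1 (Gevrey data, $\kappa\ge0$, nontrapping flow, fixed $d\ge2$), are as follows.

- For $\varepsilon\le\nu$, we show that $G_\varepsilon(\cdot,y)$ is close to a piecewise polynomial of polylogarithmic complexity in a tube around any streamline (Theorem 3.3). We deduce that it can be evaluated in polylogarithmic time from a precomputed table (Theorem 4.1).
- We construct one MSNN of size $O(\log^C(1/(\varepsilon\delta)))$ that approximates $G_\varepsilon$ and its first two $x$-derivatives uniformly to accuracy $\delta$, for all $\nu\in[\varepsilon,1]$ (Theorem 4.4). This controls the residual considered in [14] with no Barron hypothesis.
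- We obtain pointwise bounds for the true Green's function off the diagonal, and $H^1$ bounds for all $L^2$ sources (Corollary 4.5).

The choice $\nu=1$, $\kappa=0$, $b=-b_0=e_1$ gives the diffusion problem of [14] with Gevrey data. Unlike the networks analyzed there, ours are deep. We do not optimize the exponent $C$, and we make no claim about training.

Section 2 collects preliminaries. Section 3 establishes the multiscale structure, Section 4 constructs the networks, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Notations

1. The positive constants $C,c$ depend only on the data of the problem and may change from line to line. They never depend on $\nu,\varepsilon,\delta,x,y$ or $N$.
2. $N$ is a sufficiently large integer, $M=N^2$, and $2^{-N}\le\varepsilon\le\nu\le1$.
3. Fix $\sigma>1$. A function is *Gevrey* if $|\partial^\alpha\varphi|\le C^{|\alpha|+1}(\alpha!)^\sigma$ for all $\alpha$. A function that may depend on $N$ is *tame* if its derivatives of order $k\le2M$ are bounded by $N^{C(k+1)}$. Gevrey functions are tame.
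4. For a Gevrey function $\varphi$, we write $\tilde\varphi$ for a polynomial of degree at most $N^C$, with rational coefficients of at most $N^C$ bits, such that $\|\varphi-\tilde\varphi\|_{C^{3M}}\le2^{-2M}$ on a fixed large cube. It is obtained by truncating and rounding the Chebyshev series. Indeed, the coefficients of degree $j$ decay like $e^{-cj^{1/\sigma}}$, and each derivative costs a factor $Cj^2$.

### 2.2. Results from the literature

The Gevrey class is locally preserved by composition, implicit functions and flows of vector fields [16]. We also use the following facts.

**(E)** Let $u$ solve a uniformly elliptic second-order equation in $B_1\cap\Omega'$ and vanish on $B_1\cap\partial\Omega'$. If $|u|\le1$ and the coefficients, the boundary and the right-hand side are Gevrey, then $u$ is Gevrey on $B_{1/2}\cap\overline{\Omega'}$. Its constants depend only on those of the data [10], [18, Chapter 8].

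**(A1)** The complex roots of a rational polynomial can be computed to $k$ bits in time polynomial in $k$, the degree and the bit length [23].

**(A2)** In a fixed number of variables, one can decide whether a system of rational polynomial inequalities has a solution in a given cube. If it has, one can approximate a solution to $k$ bits. The time is polynomial in $k$, the degrees and the input length [24].

**(A3)** Suppose an unknown ball of radius $2^{-k}$ lies within distance $2^k$ of the origin of $\mathbb R^j$. Suppose a polynomial-time procedure either accepts a rational point or returns a hyperplane separating it from the ball. Then the ellipsoid method finds an accepted point in time polynomial in $j$ and $k$ [12, Chapter 3].

**(A4)** A polynomial-time algorithm, with a fixed table as part of its input, is realized by a Boolean circuit of polynomial size [1, Chapter 6].

### 2.3. The convection–diffusion problem with Dirichlet boundary condition

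**Assumption 2.1.** Let $d\ge2$. The functions $A,b,b_0,\kappa,F$ are real and Gevrey on $\mathbb R^d$. The matrix $A$ is symmetric and uniformly positive definite, and $\kappa\ge0$. The domain is $\Omega=\{F>0\}$, with $\overline\Omega\subset(0,1)^d$ and $\nabla F\ne0$ on $\{F=0\}$. There is a smooth function $\psi$ with
$$b\cdot\nabla\psi>0\quad\text{on }\overline\Omega. \tag{2.1}$$

Condition (2.1) holds exactly when $\overline\Omega$ contains no complete streamline of $b$ [7, Theorem 6.4.1]. It is a standard hypothesis for such problems [2]. Nothing is assumed about the set where $b$ is tangent to $\partial\Omega$.

Until the end of the proof of Theorem 4.4, $f$ is either $\mathcal N_\varepsilon(\cdot,y)$ with $y\in[0,1]^d$, or a fixed Gevrey function. In the second case we put $y=0$ and count $f$ among the data. We write $u\in C^\infty(\overline\Omega)$ for the solution of $\mathcal Lu=f$ with zero boundary values.

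**Lemma 2.2.** *Under Assumption 2.1:*

*(i) $\|\mathcal L^{-1}\|_{L^\infty\to L^\infty}\le C$ and $\|\mathcal L^{-1}\|_{H^{-1}\to H_0^1}\le C/\nu$.*

*(ii) With $s=\min\{\nu,|x-y|+\varepsilon\}$, we have $|\partial^\alpha u(x)|\le C\varepsilon^{-d}(C/s)^{|\alpha|}(\alpha!)^\sigma$ on $\overline\Omega$.*

*(iii) The map $(y,\nu,\varepsilon)\mapsto u\in C^2(\overline\Omega)$ is Lipschitz with constant $2^{CN}$.*

*Proof.* (i) For a large constant $K$, the function $U=\max_{\overline\Omega}e^{-K\psi}-e^{-K\psi}\ge0$ satisfies
$$(\mathcal L-\kappa)U\ge e^{-K\psi}\big(Kb\cdot\nabla\psi+\nu(cK^2-CK)\big)\ge c. \tag{2.2}$$
The first bound follows from the maximum principle. For $\varphi\in H_0^1$, integration by parts gives
$$\langle\mathcal L\varphi,e^{-K\psi}\varphi\rangle\ge c\nu\|\nabla\varphi\|^2_{L^2}+c\|\varphi\|_{L^2}^2$$
if $K$ is large and $\nu$ is below a constant $\nu_*$. On $[\nu_*,1]$ the operator is invertible by the Fredholm alternative and depends continuously on $\nu$. This gives the second bound.

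(ii) Rescale the ball of radius $s/8$ about $x$ to unit size and multiply the equation by $s^2/\nu$. The new coefficients and boundary are uniformly Gevrey. The Gaussian is bounded by $C\varepsilon^{-d}$ on the complex ball of radius $s/4$, and $|u|\le C\varepsilon^{-d}$ by (i). Now apply (E).

(iii) Subtract the two equations and bound the resulting source with (ii). Then use (i) and Schauder estimates on balls of radius $\nu$. ∎

Let $G$ be the Green's function of $\mathcal L$.

**Proposition 2.3.** *For $\varphi\in L^2(\Omega)$,*
$$\Big\|\int_\Omega(G-G_\varepsilon)(\cdot,y)\varphi(y)\,dy\Big\|_{H^1}\le C\varepsilon\nu^{-1}\|\varphi\|_{L^2}.$$
*If $0<\delta\le1/2$ and $x,y\in\Omega$ satisfy $|x-y|\ge\delta$, then $|(G-G_\varepsilon)(x,y)|\le C\varepsilon(\nu\delta)^{-C}$.*

*Proof.* Extend $\varphi$ by zero and let $\varphi_\varepsilon$ be its Gaussian mollification. The integral equals $\mathcal L^{-1}(\varphi-\varphi_\varepsilon)$. The Fourier transform gives $\|\varphi-\varphi_\varepsilon\|_{H^{-1}}\le C\varepsilon\|\varphi\|_{L^2}$, so Lemma 2.2(i) proves the first claim.

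The same lemma gives $\|G(x,\cdot)\|_{L^1}\le C$. Away from $x$, this function solves the homogeneous adjoint Dirichlet problem. Local estimates on balls of radius $c\nu\delta$ bound its zero extension, and the Lipschitz constant of that extension, by $C(\nu\delta)^{-C}$ on $B(y,\delta/2)$. The function $G_\varepsilon(x,\cdot)$ is the Gaussian mollification of this extension. Outside $B(y,\delta/2)$, both the supremum and the mass of the Gaussian are at most $C\varepsilon\delta^{-d-1}$. The second claim follows. ∎

## 3. Multiscale Structure of the Green's Function

### 3.1. Coordinates and scale functions

Near each $x_0\in\overline\Omega$ there are Gevrey coordinates $(t,z_0,z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, centered at $x_0$, in which $b\cdot\nabla=\partial_t$. The variable $z$ is absent if $d=2$.

If $x_0\in\partial\Omega$, we can arrange that $\partial_{z_0}F>0$. To do so, we permute and reflect the variables $(z_0,z)$, or replace $t$ by $t\pm z_0$ if all their partial derivatives of $F$ vanish at $x_0$. Then $\Omega=\{z_0>g(t,z)\}$ locally. We dilate the coordinates by a large constant, and multiply the equation by a constant to keep $b\cdot\nabla=\partial_t$. At interior points we then take $g=-5$. Put
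$$n=z_0-g(t,z),\qquad\Psi=(t,n,z).$$

Let $\square_j$ be the cube of half-side $j$ centered at $\Psi(x_0)$. We may assume that $\Psi$ is a diffeomorphism from a rational ball onto a set containing $\square_4$, and that $\Psi$ and $g$ extend to globally defined Gevrey maps. Fix finitely many such charts for which the preimages of $\square_1$ cover $\overline\Omega$.

A *strip* is a chart together with a center $(t_*,n_*,z_*)\in\square_2$. For a strip, define
$$\gamma(t)=\tilde g(t,z_*),\qquad w=n+\gamma(t),$$
$$\mathcal D_j=\{(t,n,z)\in\square_j:\ n\ge0,\ |z-z_*|_\infty\le jN^3\sqrt\nu\}.$$
If $\gamma$ is constant, we add $2^{-3M}t$ to it. In all cases $|\gamma'|\le C$ on $[-4,4]$.

In the coordinates $(t,w,z)$ the boundary is $\{w=\gamma(t)\}$. On $\mathcal D_4$ the equation reads
$$\partial_tu-\nu\nabla\cdot(a\nabla u)+\beta\cdot\nabla u+\kappa u=f,\qquad \beta=(\gamma'-\partial_tg)e_w+\nu\bar\beta. \tag{3.1}$$
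Here $a$ is symmetric and uniformly positive definite, and $a,\bar\beta,\kappa$ are tame. Since $|z-z_*|\le CN^3\sqrt\nu$,
$$\nu^{-1/2}(\gamma'-\partial_tg)\ \text{ is a tame function of }\ (t,z/\sqrt\nu). \tag{3.2}$$

Put $(t_y,n_y,z_y)=\tilde\Psi(y)$ and $w_y=n_y+\gamma(t_y)$. Define the finite sets
$$S_t=\{\zeta\in\mathbb C:\gamma'(\zeta)=0\}\cup\{t_y\},\qquad S_w=\{\gamma(\zeta):\gamma'(\zeta)=0\}\cup\{w_y\}$$
and the 1-Lipschitz scale functions
$$\begin{aligned}\rho_t&=\min\{1,\operatorname{dist}(t,S_t)+\varepsilon\},&\rho_n&=|n|+\varepsilon,\\ \rho_w&=\min\{\sqrt\nu,\operatorname{dist}(w,S_w)+\varepsilon\},&\rho_i&=\min\{\sqrt\nu,|z_i-z_{y,i}|+\varepsilon\}.\end{aligned}$$
All of them are at least $\varepsilon$. At a point $\Psi(x')\in\square_{7/2}$,
$$\rho_t,\ \rho_w,\ \rho_i\le C(|x'-y|+\varepsilon). \tag{3.3}$$

Fix $\theta=N^{-C}$ with $\theta\le N^{-2}/\deg\gamma$. Factoring $\gamma'$ into linear factors shows that
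$$\Big|\frac{\gamma'(\zeta)}{\gamma'(t)}-1\Big|\le\frac12\qquad\text{if }\rho_t(t)\ge2\varepsilon,\ \zeta\in\mathbb C,\ |\zeta-t|\le2\theta\rho_t(t). \tag{3.4}$$

### 3.2. Regularity along one vector field

The *box of width $\ell$* centered at a point $(t_0,w_0,z^0)$ of $\mathcal D_3$ is
$$B=\{|t-t_0|<r,\ |w-w_0|<\ell,\ |z-z^0|_\infty<\ell,\ n\ge0\},\qquad r=\ell^2/\nu .$$
We call it *admissible* if $\ell\ge\nu/\theta$ and, at its center, at least one of $r\le\theta\rho_t$, $\ell\le\theta\rho_w$, $\ell\le\theta\rho_i$ holds.

An admissible box satisfies $\nu\le\ell\le r\le\theta$ and lies in $\mathcal D_{7/2}$. By (3.3), its distance from $y$ is at least $c\varepsilon/\theta$. The Gaussian therefore carries a factor $e^{-cN^4}$ on it, and Cauchy's estimates show that $f$ is tame there.

The next proof uses the classical method of nested cutoffs [21]. Its essential feature is that the coefficient $p$ may vary on a scale much shorter than $r$.

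**Lemma 3.1.** *Let $B$ be admissible. Let $Z=p(t)\partial_t+q(t)\partial_w+e\cdot\nabla_z$, with $e$ constant, be smooth and tangent to $\{n=0\}$ in $B$. Suppose that on $B$, for $k\le M$,*
$$|p|\le2r,\qquad|q|+|e|\le2\ell,\qquad|Z^kp'|+\frac r\ell|Z^kq'|\le N^{C(k+1)}.$$
*Then $\|Z^ku\|_{L^2(\frac12B)}\le\varepsilon^{-d}N^{C(k+1)}$ for $k\le M$.*

*Proof.* Let $H$ be the Jacobian matrix of $Z$. Its only nonzero column is $He_t=(p',q',0)$. Put $Z^\dagger=Z+p'=Z+\operatorname{div}Z$. For every vector field $J$,
$$Z^\dagger\nabla\cdot J=\nabla\cdot(Z^\dagger J-HJ).$$
Also,
$$Z\nabla u=\nabla Zu-H^T\nabla u,\qquad Z^\dagger\partial_tu=\partial_tZu-q'\partial_wu.$$
In the last identity, the two terms $p'\partial_tu$ cancel. Applying $(Z^\dagger)^k$ to (3.1), we find that $u_k=Z^ku$ satisfies
$$\partial_tu_k-\nu\nabla\cdot J_k+R_k=(Z^\dagger)^kf, \tag{3.5}$$
where
$$J_k=\sum_{j=0}^k\binom kja_j\nabla u_{k-j},\qquad R_k=\sum_{j=0}^k\binom kj(\beta_j\cdot\nabla u_{k-j}+\kappa_ju_{k-j}).$$
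The coefficients start from $a_0=a$, $\beta_0=\beta$, $\kappa_0=\kappa$ and obey
$$a_{j+1}=Z^\dagger a_j-Ha_j-a_jH^T,\quad \beta_{j+1}=Z^\dagger\beta_j-H\beta_j-\mathbf 1_{j=0}\,q'e_w,\quad\kappa_{j+1}=Z^\dagger\kappa_j .$$

Expand these recursions by the product and chain rules, using $Zp=pp'$ and $Zq=pq'$. At step $j$ there are at most $(CM)^j$ terms. Tameness, (3.2), $|e|\le2\sqrt\nu$ and $\sqrt\nu\le\ell/r$ then give, for $j<M$,
$$|a_j|+|Za_j|+|\kappa_j|+\frac r\ell|\beta_j|+|(Z^\dagger)^jf|\le N^{C(j+1)}. \tag{3.6}$$

Choose evenly spaced concentric boxes $B=B_0\supset\dots\supset B_{2M}=\frac12B$. Cutoffs $\chi$ between consecutive boxes satisfy $r|\partial_t\chi|+\ell|\nabla\chi|+|Z\chi|\le CM$. Put
$$U_k=\|u_k\|_{L^2(B_{2k})},\qquad E_k=\ell\|\nabla u_k\|_{L^2(B_{2k+1})}+\|u_k\|_{L^2(B_{2k+1})}.$$
Each $u_k$ vanishes on $\{n=0\}$, because $Z$ is tangent to it.

First test (3.5) with $r\chi^2u_k$. The time derivative contributes $-r\int\chi(\partial_t\chi)u_k^2$. Since $\nu r=\ell^2$, ellipticity and Young's inequality give, with $K=N^C$,
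$$E_k\le KU_k+\sum_{j=1}^kK^{j+1}E_{k-j}+K^{k+1}. \tag{3.7}$$

Next write
$$\|\chi u_{k+1}\|^2_{L^2}=\int p\chi^2u_{k+1}\partial_tu_k+\int\chi^2u_{k+1}(q\partial_wu_k+e\cdot\nabla_zu_k),$$
and evaluate the first integral by testing (3.5) with $p\chi^2u_{k+1}$. Set
$$Y_k=\sum_{j=0}^kK^{j+1}E_{k-j}+K^{k+1},$$
enlarging $K$ if necessary. We have $|p|\le2r$ and $\nu|\nabla(p\chi^2)|\le N^C\ell\chi$. Hence every term is bounded by $CY_k\|\chi u_{k+1}\|_{L^2}$, except for
$$\nu\int p\chi^2J_k\cdot\nabla u_{k+1}=\nu\int p\chi^2J_k\cdot(Z\nabla u_k+H^T\nabla u_k).$$
As $\nu|p|\le2\ell^2$, the part containing $H^T$ is at most $CY_k^2$.

In the other part we integrate by parts along $Z$. This produces no boundary term, and $\nu|Z^\dagger(p\chi^2)|\le N^C\ell^2$. For the term $j=0$ of $J_k$ we use the symmetry of $a$:
$$2a\nabla u_k\cdot Z\nabla u_k=Z(a\nabla u_k\cdot\nabla u_k)-(Za)\nabla u_k\cdot\nabla u_k .$$
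For $j\ge1$ we move $Z$ onto $p\chi^2a_j\nabla u_{k-j}$. In both cases only gradients of $u_0,\dots,u_k$ remain, and (3.6) bounds the result by $CY_k^2$.

Thus $U_{k+1}\le CY_k$. Together with (3.7) and $U_0\le C\varepsilon^{-d}$, induction gives $U_k\le\varepsilon^{-d}(CK^2)^{k+1}$. ∎

### 3.3. Directional scales

In the coordinates $(t,w,z)$, define
$$D=\partial_t,\qquad T=\partial_t+\gamma'(t)\partial_w,\qquad W=\partial_w .$$
In the coordinates $(t,n,z)$, we have $T=\partial_t$ and $W=\partial_n$.

We say that $V\in\{D,T,W,\partial_{z_i}\}$ *has scale $s$* at a point if $|V^Mu|\le(N^C/s)^M$ there. This property is unaffected by multiplying $s$ by a fixed power of $N$ or $\theta$. Put
$$v=\gamma'(t),\qquad h=\min\{\rho_t,(\rho_n+\rho_w)/|v|\}\ge c\varepsilon .$$

**Lemma 3.2.** *At every point of $\mathcal D_3$ the following hold.*

*(a) $\partial_{z_i}$ has scale $\rho_i$.*

*(b) $W$ has scale $\min\{\rho_n,\rho_w\}$.*

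*(c) If $n\le\theta\rho_w/2$, then $T$ has scale $h$.*

*(d) If $n\ge\theta\rho_w/8$ and $h\le N\max\{\nu,n^2/\nu\}$, then $D$ has scale $h$.*

*(e) If $n\ge\theta\rho_w/8$ and $h\ge N^{-1}\max\{\nu,n^2/\nu\}$, then $T$ has scale $h$ and $W$ has scale $\rho_n$.*

*Proof.* All boxes are centered at the given point $(t_0,w_0,z^0)$. We begin with four observations.

*Step 1: small scales.* By Lemma 2.2(ii) and (3.3), every $V$ has scale $\min\{\nu,\rho\}$ for each $\rho\in\{\rho_t,\rho_w,\rho_i\}$. The factor $\varepsilon^{-d}\le2^M$ is absorbed in $N^{CM}$.

*Step 2: $L^2$ bounds suffice.* By Lemma 2.2(ii), the derivatives of $V^Mu$ of order $M$ are at most $2^{CNM}$. Take a cube in the coordinates $(t,n,z)$ that contains the point, lies in $\{n\ge0\}$, and has side $2^{-C'N}$ with $C'$ large. On it, $V^Mu$ is within $1$ of its Taylor polynomial of degree less than $M$. The polynomial inverse inequality gives
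$$\|V^Mu\|_{L^\infty}\le2^{CN}(\|V^Mu\|_{L^2}+1)$$
on that cube. In particular, if a field in Lemma 3.1 equals $sV$ within distance $c\ell$ of the center, then $V$ has scale $s$.

*Step 3: a slowly moving boundary.* We claim that if $h'\le\rho_t$ and $v^2h'\le\nu$, then $T$ has scale $h'$.

Take $r=\theta h'$ and $\ell=\sqrt{\nu r}$. If $\ell<\nu/\theta$, then $h'<\nu/\theta^3$ and Step 1 applies. Otherwise the box is admissible, and we take $Z=rT$, so that $p=r$ and $q=r\gamma'$. We have $|v|\le\ell/r$. By (3.4) and Cauchy's estimates,
$$|q|\le2\ell,\qquad|Z^kq'|=r^{k+1}|\gamma^{(k+2)}|\le2(k+1)!\,\ell/r .$$
Lemma 3.1 proves the claim.

*Step 4: a rapidly moving boundary.* Let $\nu/\theta\le\ell\le\theta\rho_w$, and suppose that $n\ge4\ell$ or $|v|\ge\ell/r$. Take a Gevrey cutoff $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. We claim that Lemma 3.1 applies to
$$Z=\ell\,\partial_w+p(t)\partial_t,\qquad p(t)=\frac{\ell}{\gamma'(t)}\,\chi\Big(\frac{\gamma(t)-w_0}\ell\Big). \tag{3.8}$$
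The box is admissible. At its boundary points $\chi=1$, so $Z(w-\gamma(t))=0$ and $Z$ is tangent to the boundary.

The disc $|\zeta-w_0|<\ell/(2\theta)$ contains no critical value of $\gamma$. Hence $\gamma$ maps each component $I$ of $\{t\in\mathbb R:|\gamma(t)-w_0|<3\ell\}$ bijectively onto $(w_0-3\ell,w_0+3\ell)$, and the inverse $\tau$ extends univalently to the disc. By the Koebe distortion theorem,
$$|\ell\tau''/\tau'|\le C\theta\qquad\text{for }|\zeta-w_0|\le4\ell .$$
In particular, $|\gamma'|$ varies on $I$ by a factor of at most $2$.

We check that $|p|\le2r$. Let $t\in I$ with $|t-t_0|<r$ and $p(t)\ne0$.

- If $t_0\notin I$, then on the way from $t$ to $t_0$ the value of $\gamma$ changes by at least $\ell$ inside $I$. Hence $2|\gamma'(t)|r\ge\ell$.
- If $t_0\in I$, then $n<3\ell$, so $|v|\ge\ell/r$ by hypothesis. Again $2|\gamma'(t)|r\ge\ell$.

Finally, put $s=(\gamma(t)-w_0)/\ell$ on $I$. On functions of $t$, the field $Z$ acts as $\chi(s)\partial_s$, and
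$$p'=\chi'(s)+\chi(s)\,\ell(\tau''/\tau')(w_0+\ell s).$$
This function of $s$ is uniformly Gevrey. Thus $|Z^kp'|\le N^{C(k+1)}$, and the claim is proved.

*Proof of (a).* Put $\ell=\theta\rho_i$. If $\ell<\nu/\theta$, use Step 1. Otherwise apply Lemma 3.1 with $Z=\ell\partial_{z_i}$.

*Proof of (b).* Put $\ell=\theta\min\{\rho_n,\rho_w\}$. If $\ell<\nu/\theta$, use Step 1. Otherwise $n\ge4\ell$, so Step 4 applies. Near the center, (3.8) equals $\ell W$.

*Proof of (c).* Here $\rho_n\le2\rho_w$, so $|v|h\le3\rho_w$. If $v^2h\le\nu/\theta^4$, use Step 3 with $h'=\theta^4h$.

Otherwise put $\ell=\theta\rho_w$. Then $|v|\ell\ge\nu/(3\theta^3)$. Since $|v|\le C$, this gives both $\ell\ge\nu/\theta$ and $|v|\ge\nu/\ell=\ell/r$, so Step 4 applies. As $n\le\ell/2$, we have $T=(\gamma'/\ell)Z$ near the center. There $\gamma'=1/\tau'$ satisfies $|Z^k\gamma'|\le2|v|\,k!$ by Cauchy's estimates. Therefore the local $L^2$ norm of $T^Mu$ is at most $(N^C|v|/\ell)^M$. Since $\ell/|v|\ge\theta h/3$, Step 2 finishes this case.

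*Proof of (d) and (e).* Now $n\ge\theta\rho_w/8\ge\theta\varepsilon/8$, so
$$|v|h\le\rho_n+\rho_w\le17n/\theta .$$
A box with $\nu/\theta\le\ell\le\theta n$ and $r\le\theta^3h$ is admissible. It also misses the boundary, by (3.4) and $\ell+2|v|r<n$. On such a box, Lemma 3.1 applies to both $rD$ and $\ell W$.

For (d), take $r=\theta^3h$. If $\ell<\nu/\theta$, use Step 1. Otherwise $h\ge\nu/\theta^5>N\nu$. Then $\nu h\le Nn^2$, so $\ell\le\theta n$, and we use $rD$.

For (e), we have $v^2h\le(17n/\theta)^2/h\le\nu/\theta^3$. Step 3 with $h'=\theta^3h$ gives the claim for $T$. For $W$, take $\ell=\theta^2n$, so that $r\le N\theta^4h\le\theta^3h$. If $\ell\ge\nu/\theta$, we use $\ell W$. Otherwise $\rho_n\le17\nu/\theta^4$ and $\nu\le N\rho_t$, so Step 1 applies. ∎

### 3.4. Piecewise polynomial approximation

Let $\Phi_s$ be the flow of $b$, and fix a small rational $r_0>0$. By (2.1) there is a time $T_0$ within which every backward streamline from $\overline\Omega$ reaches distance $2r_0$ from $\overline\Omega$. For $x\in\overline\Omega$, put
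$$\tilde\Omega=\{x'\in[0,1]^d:\tilde F(x')\ge2^{-M}\}\subset\Omega,\qquad\Gamma=\{\Phi_{-s}(x):0\le s\le T_0\},$$
$$\mathcal T=\{x'\in\tilde\Omega:\operatorname{dist}(x',\Gamma)\le N^2\sqrt\nu\}.$$

The *table* consists of the polynomial approximants of the coefficients, of $F$, of $(s,x)\mapsto\Phi_s(x)$, of each $\Psi$ and $g$, and of $f$ in the Gevrey case. It has at most $N^C$ bits and does not depend on $x,y,\nu,\varepsilon$.

**Theorem 3.3.** *Under Assumption 2.1, for $2^{-N}\le\varepsilon\le\nu\le1$, there are at most $N^C$ cells $Q\subset\tilde\Omega$ with the following properties.*

*(i) For each $x'\in\mathcal T$, the set $B(x',2^{-2N})\cap\tilde\Omega$ lies in one cell.*

*(ii) For each cell there is a polynomial $P_Q$, of degree at most $N^C$ and with coefficients at most $2^{N^C}$, such that $\|u-P_Q\|_{C^2(Q)}\le2^{CN-M/3}$.*

*(iii) For rational $x,y,\nu,\varepsilon$, the cells are defined by polynomial inequalities that can be computed from the table in polynomial time.*

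*Proof.* *Construction.* For each chart and each integer $0\le j\le T_0/r_0$, form the strip whose center is the point of $\square_2$ nearest to $\tilde\Psi(\tilde\Phi_{-jr_0}(x))$. Let $w_*$ be the value of $w$ at the center, and put
$$\Sigma=\mathcal D_2\cap\{|w-w_*|\le N^3\sqrt\nu\}.$$

Let $\mu=N^{-C}\le\theta^3$ be chosen below. We use geometric meshes, as in $hp$ methods, in each of the $d+1$ variables $t,n,w,z_i$. If $\rho$ is the scale function of the variable, choose nodes with $s_{j+1}-s_j$ between $\mu\rho(s_j)/16$ and $\mu\rho(s_j)/8$, covering a neighborhood of its range on $\Sigma$. Use the overlapping intervals $[s_{j-1},s_{j+1}]$. Their number is at most $C\int ds/(\mu\rho)\le N^C$, because $w$ and $z_i$ range over intervals of length $CN^3\sqrt\nu$.

Choose one interval for each variable. The corresponding cell consists of those $x'\in\tilde\Omega$ in the ball of the chart for which $\tilde\Psi(x')$ lies in $\Sigma$ and has its values of $t,n,w,z_i$ in the chosen intervals. Property (iii) follows from (A1).

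*Proof of (i).* Choose a chart with $\Psi(x')\in\square_1$. If $N^2\sqrt\nu>r_0$, then $\Sigma$ is all of $\square_2\cap\{n\ge0\}$. Otherwise, for $r_0$ small, $x'$ is within $N^2\sqrt\nu$ of an arc of $\Gamma$ that stays in $\Psi^{-1}(\square_{3/2})$ and contains some $\Phi_{-jr_0}(x)$. The coordinates $z_0,z$ are constant on this arc, and $w=z_0+\gamma(t)-g(t,z)$. Hence, in the corresponding strip,
$$|w-w_*|+|z-z_*|\le CN^2\sqrt\nu\quad\text{at }x' .$$
The mesh intervals overlap by at least $c\mu\varepsilon$, and $\tilde n>0$ on $\tilde\Omega$ within the chart. This proves (i).

*Proof of (ii).* Fix a point of $\tilde\Psi(Q)$. Evaluate $n,h$ and the scale functions there, and let $\Delta$ denote differences from this point. We claim that
$$|\Delta t|\le C\mu h\ \text{ on }\tilde\Psi(Q),\qquad |\Delta\gamma|\le C\mu(\rho_n+\rho_w)\ \text{ whenever }|\Delta t|\le C\mu h. \tag{3.9}$$
If $\rho_t\le2\varepsilon$, this follows from $c\varepsilon\le h\le2\varepsilon$ and $|\gamma'|\le C$. Otherwise it follows from (3.4) and $\Delta\gamma=\Delta w-\Delta n$.

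We enclose $\tilde\Psi(Q)$ in a rectangle with $|\Delta t|\le C\mu h$ and $|\Delta z_i|\le\mu\rho_i$. Its remaining side depends on the case.

1. Suppose $n\le\theta\rho_w/4$. Use the coordinates $(t,n,z)$, with $|\Delta n|\le\mu\rho_n$ and $n\ge0$. By (3.9), $|\Delta w|\le C\mu\rho_w$. Parts (b) and (c) of Lemma 3.2 apply throughout the rectangle.
2. Suppose $n>\theta\rho_w/4$ and $h\le\max\{\nu,n^2/\nu\}$. Use the coordinates $(t,w,z)$, with $|\Delta w|\le\mu\rho_w$. By (3.9), $|\Delta n|\le C\mu n/\theta$. Parts (b) and (d) apply throughout.
3. In the remaining case use $(t,n,z)$, with $|\Delta n|\le\mu\rho_n$. By (3.9), $|\Delta n|+|\Delta w|\le C\mu n/\theta$. Part (e) applies throughout.

In each case the rectangle lies in $\mathcal D_3$, and $h$ and the scales used vary on it by bounded factors. Together with part (a), this shows that after the rectangle is mapped to the unit cube, every pure derivative of $u$ of order $M$ is at most $(N^C\mu)^M$. The exponent $C$ does not depend on $\mu$. Choose $\mu$ so that $N^C\mu\le1/2$.

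Let $P$ be the tensor Chebyshev interpolant of degree less than $M$ in each variable. Its error is controlled by these pure derivatives, so
$$\|u-P\|_\infty\le(C\log M)^d2^{-M}.$$
Lemma 2.2(ii) and Markov's inequality give $\|u-P\|_{C^3}\le2^{CN}$. Interpolation between the two bounds gives $\|u-P\|_{C^2}\le2^{CN-M/3}$. All sides of the rectangle are at least $2^{-2N}$, so undoing the scaling costs only a factor $2^{CN}$.

Since $w=n+\gamma(t)$, in every case $P$ is a polynomial in $(t,n,z)$. Put $P_Q=P\circ\tilde\Psi$. Its degree and coefficients obey the stated bounds. Replacing $\Psi$ by $\tilde\Psi$ in the argument of $u$ adds at most $2^{CN-2M}$ to the $C^2$ error. ∎

## 4. Multiscale Neural Networks

### 4.1. Evaluation of the Green's function

**Theorem 4.1.** *Under Assumption 2.1 there is an algorithm with the following property. Given the table and rational $x\in\overline\Omega$, $y\in[0,1]^d$ and $2^{-N}\le\varepsilon\le\nu\le1$, it returns $u(x)$ with error at most $2^{-cN^2}$. Its running time is polynomial in $N$ and the input length.*

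*Proof.* If $x\notin\tilde\Omega$, then $|u(x)|\le2^{CN-M}$ and we return $0$. Otherwise construct the cells of Theorem 3.3.

Let $\tilde{\mathcal L}$ be the operator with the polynomial coefficients from the table. In the Gaussian case, let $\tilde f$ be zero for $|x'-y|>N\varepsilon$, and a rounded Taylor polynomial of degree $CN^2$ otherwise. In both cases $|f-\tilde f|\le2^{CN-M}$.

Put $\omega=2^{-\lfloor M/4\rfloor}$. We seek polynomials $P_Q$, of the degree allowed in Theorem 3.3, such that
$$\begin{aligned}|\tilde{\mathcal L}P_Q-\tilde f|&\le\omega&&\text{on }Q,\\ |\partial^\alpha(P_Q-P_{Q'})|&\le\omega&&\text{on }Q\cap Q',\ |\alpha|\le1,\\ |P_Q|&\le\omega&&\text{on }Q\cap\{\tilde F=2^{-M}\},\\ |\partial^\alpha P_Q|&\le2^{C_1N}&&\text{on }Q,\ |\alpha|\le2.\end{aligned}\tag{4.1}$$

*A solution can be found.* For $C_1$ large, the polynomials of Theorem 3.3 satisfy (4.1) with the right-hand sides divided by four. All coefficient vectors in a ball of radius $2^{-N^C}$ around theirs satisfy it with the right-hand sides halved.

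By (A2), we can test a rational coefficient vector against (4.1). If a constraint fails, we approximate a point at which it fails. Evaluate that constraint at the approximate point, with three quarters of its right-hand side. For polynomially many bits of accuracy, the resulting linear inequalities hold on the ball, and one fails for the tested vector. So (A3) finds a solution of (4.1) in polynomial time.

*Every solution is accurate.* By Theorem 3.3(i), there are smooth functions $\chi_Q\ge0$ that sum to one near $\mathcal T$, vanish on $\tilde\Omega\setminus Q$, and have $C^2$ norms at most $2^{CN}$. Put $E=\sum_Q\chi_QP_Q-u$. The commutators $[\mathcal L,\chi_Q]$ are of first order and sum to zero near $\mathcal T$. Hence (4.1) gives
$$|\mathcal LE|\le2^{CN}\omega,\quad|E|\le2^{CN}\ \text{ on }\mathcal T,\qquad|E|\le2^{CN}\omega\ \text{ on }\mathcal T\cap\{\tilde F=2^{-M}\}.$$

We now use the standard localization of small-noise diffusions [9]. Let $X_s$ be the diffusion with generator $\kappa-\mathcal L$, started at $x$. Let $s_*$ be the first time at which $\tilde F(X_s)=2^{-M}$ or $\operatorname{dist}(X_s,\Gamma)=N^2\sqrt\nu$. By (2.2), $\mathbb Es_*\le C$. Since $\kappa\ge0$, the Feynman–Kac formula gives
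$$|E(x)|\le2^{CN}\Big(\omega+\mathbb P\big[\operatorname{dist}(X_{s_*},\Gamma)=N^2\sqrt\nu\big]\Big).$$

If $N\sqrt\nu>r_0$, then $N^2\sqrt\nu>\operatorname{diam}\Omega$ and the probability is zero. Otherwise, Gronwall's inequality gives
$$\sup_{s\le T_0}|X_s-\Phi_{-s}(x)|\le C\sqrt\nu\,\Big(1+\sup_{s\le T_0}|Y_s|\Big),$$
where $Y$ is a continuous martingale with bounded quadratic variation. By the exponential martingale inequality, the right-hand side is less than $N\sqrt\nu$ except with probability $Ce^{-cN^2}$. Outside that event, the choice of $T_0$ forces $X$ to leave $\tilde\Omega$ before its distance from $\Gamma$ reaches $N^2\sqrt\nu$.

Thus $|E(x)|\le2^{-cN^2}$. We return $P_Q(x)$ for any cell containing $x$. It differs from $u(x)+E(x)$ by at most $\omega$. ∎

### 4.2. Activation functions

We use rescaled activations in the manner of [14], with one scale parameter $\eta$.

**Definition 4.2.** An *MSNN with scale $\eta$* is a feedforward network whose neurons compute
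$$\eta^\alpha\tanh(\eta^{-\beta}\lambda+\lambda_0),\qquad(\alpha,\beta)\in\{(-1,-1),(-2,-1),(0,1)\},\quad\lambda_0\in\{0,1\}.$$
Each $\lambda$, and the output, is an affine combination of at most $C$ inputs or earlier neurons, with coefficients bounded by $C$. The *size* is the number of neurons.

Let
$$\vartheta(s)=\frac16\sum_{j=0}^3(-1)^j\binom3j(3s-j)_+^3 .$$
This nondecreasing $C^{2,1}$ function equals $0$ for $s\le0$ and $1$ for $s\ge1$. It satisfies $\vartheta(s)+\vartheta(1-s)=1$.

A *program* is a sequence of gates acting on inputs or earlier gates. The allowed gates are affine functions of two arguments with bounded coefficients, products of two arguments, $\vartheta$, and $\cos(\pi\,\cdot)$ applied to an input.

**Lemma 4.3.** *Let a program on a unit cube of fixed dimension have at most $N^C$ gates, with values bounded by $2^{N^C}$. Then it is within $2^{-M}$ in $C^2$ of an MSNN whose size and $\log(1/\eta)$ are at most $N^{C'}$.*

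*Proof.* Every gate has $C^{2,1}$ norm at most $2^{N^C}$ near the range of its arguments. By the chain rule and induction over the gates, sufficiently small $C^2$ perturbations of the gates are amplified by at most $2^{N^C}$.

First replace each cosine by a Taylor polynomial of degree $N^C$, which is itself a program. Next use
$$s\approx\frac{\tanh(\eta s)}\eta,\qquad s^2\approx\frac{\tanh(1+\eta s)-2\tanh1+\tanh(1-\eta s)}{\eta^2\tanh''(1)},$$
$$s_+^3\approx s^3\,\frac{1+\tanh(s/\eta)}2 .$$
The first two are the usual finite-difference formulas; see [6]. For $|s|\le2^{N^C}$, all three have $C^2$ error at most $2^{N^C}\eta$. Products are obtained from squares by polarization. Each gate is thus replaced by boundedly many neurons, and $\eta=2^{-N^{C'}}$ gives the required accuracy. ∎

### 4.3. Approximation property of the MSNN

**Theorem 4.4.** *Let Assumption 2.1 hold, and let $\varepsilon,\delta\in(0,1/2]$. There is an MSNN $\phi(x,y,\nu)$, whose size and $\log(1/\eta)$ are at most $C\log^C(1/(\varepsilon\delta))$, such that*
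$$\|\phi(\cdot,y,\nu)-G_\varepsilon(\cdot,y)\|_{C^2(\overline\Omega)}\le\delta\qquad\text{for all }y\in\overline\Omega,\ \nu\in[\varepsilon,1].$$
*In particular, for these $\nu$,*
$$\sup_{x,y\in\overline\Omega}|\mathcal L\phi-\mathcal N_\varepsilon|\le C\delta,\qquad\sup_{x\in\partial\Omega,\ y\in\overline\Omega}|\phi|\le\delta .$$
*The same size and $C^2$ bounds hold with $G_\varepsilon(\cdot,y)$ replaced by $\mathcal L^{-1}f$, for any fixed Gevrey function $f$.*

The proof converts Theorem 4.1 into a network. Emulating circuits by networks is a known technique (see [17]), and so is bit extraction [3]. We arrange both so that second derivatives are controlled everywhere.

*Proof.* Take $N=\lceil\log_2(1/(\varepsilon\delta))\rceil+C$ and $m=C_2N$, where the integer $C_2$ is chosen below.

*Local polynomials.* Let $j=(j_x,j_y,j_\nu)\in\{0,\dots,2^m\}^{2d+1}$. Write $u^j$ for the solution with source point $2^{-m}j_y$, width $\varepsilon'=2^{-m}\lfloor2^m\varepsilon\rfloor$ and diffusion $\max\{\varepsilon',2^{-m}j_\nu\}$. It does not depend on $j_x$.

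Suppose the cube $K_j$ of half-side $2^{-m}$ about $2^{-m}j_x$ meets $\overline\Omega$. For a large integer constant $C$, the point
$$x^j=2^{-m}\big(j_x+C\nabla\tilde F(2^{-m}j_x)\big)$$
lies in $\Omega$, at distance at least $c2^{-m}$ from $\partial\Omega$. Apply Theorem 4.1 near $x^j$ and take finite differences of step $2^{-2m}$. This yields a quadratic polynomial $\pi_j$ with
$$|\partial^\alpha(\pi_j-u^j)|\le2^{CN-(3-|\alpha|)m}\quad\text{on }K_j\cap\overline\Omega,\qquad|\alpha|\le2. \tag{4.2}$$
By (A4), a Boolean circuit of size $N^C$ maps the digits of $j$ to $N^C$ digits of the coefficients of $\pi_j$. Its output for the other $j$ is irrelevant.

*A program.* For $a\in\{0,1\}$, put
$$\varphi_a(s)=\vartheta\big(\tfrac12+(-1)^a\cos\pi s\big).$$
Then $\varphi_0+\varphi_1=1$. The function $\varphi_a$ is supported where $s$ is within $2/3$ of an integer $k\equiv a\pmod2$. For an input $\xi\in[0,1]$ and $s=2^m\xi$, we obtain $\cos\pi s$ from $\cos\pi\xi$ by applying the double-angle formula $m$ times.

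On the support of $\varphi_a$, the number $s'=(s-a+1)/2$ has integer part $(k-a)/2$ and fractional part in $[1/6,5/6]$. The digits of its integer part are therefore computed exactly by
$$d_i=\vartheta(6(s'-2^i)),\qquad s'\leftarrow s'-2^id_i,\qquad i=m,\dots,0 .$$
Powers of two are produced by repeated doubling or halving.

Realize AND as a product and NOT as $1-(\cdot)$. The Boolean gates then take values in $[0,1]$ even off the support of $\varphi_a$. With $\xi=(x,y,\nu)$, we obtain a program as in Lemma 4.3 for
$$\sum_{a\in\{0,1\}^{2d+1}}\ \prod_{i=1}^{2d+1}\varphi_{a_i}(2^m\xi_i)\ \pi_{j(a,\xi)}(x). \tag{4.3}$$
Here $j(a,\xi)$ is the index of parity $a$ nearest to $2^m\xi$. It is computed correctly wherever its weight is nonzero.

*The error.* The weights in (4.3) form a partition of unity, with derivatives of order $k\le2$ bounded by $C2^{km}$. Fix $(j_y,j_\nu)$ and sum over $j_x$. By (4.2), the result is within $2^{CN-m}$ of $u^j$ in $C^2(\overline\Omega)$. The remaining sum is a convex combination with weights independent of $x$. By Lemma 2.2(iii), each $u^j$ in it is within $2^{CN-m}$ of $u$.

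The constants in these two error bounds do not depend on $C_2$. Choose $C_2$ so that their sum is at most $\delta/2$, and apply Lemma 4.3. ∎

Combining Theorem 4.4 with Proposition 2.3 removes the regularization.

**Corollary 4.5.** *Let Assumption 2.1 hold, and let $\nu_0\in(0,1]$ and $\delta\in(0,1/2]$. There is an MSNN $\phi(x,y,\nu)$ of size at most $C\log^C(1/(\nu_0\delta))$ such that, for all $\nu\in[\nu_0,1]$,*
$$|G(x,y)-\phi(x,y,\nu)|\le\delta\qquad\text{for }x,y\in\Omega,\ |x-y|\ge\delta,$$
*and*
$$\Big\|\mathcal L^{-1}f-\int_\Omega\phi(\cdot,y,\nu)f(y)\,dy\Big\|_{H^1(\Omega)}\le\delta\|f\|_{L^2(\Omega)}\qquad\text{for all }f\in L^2(\Omega).$$

*Proof.* Take $\varepsilon=c(\nu_0\delta)^C\le\nu_0$, so that both errors in Proposition 2.3 are at most half of those allowed. Apply Theorem 4.4 with tolerance $c\delta$. A uniform bound on a kernel and its $x$-gradient bounds its operator norm from $L^2$ to $H^1$. ∎

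**Remark 4.6.** No separable kernel is comparably small. In an interior chart, consider bumps of length $1$ along the flow and width $\sqrt\nu$ across it. There are at least $c\nu^{-(d-1)/2}$ such bumps with disjoint supports. Every $\varphi$ in their span satisfies $\|\mathcal L\varphi\|_{L^2}\le C\|\varphi\|_{L^2}$. An operator $\mathcal K$ of smaller rank annihilates $\mathcal L\varphi$ for some nonzero $\varphi$ in this span. Hence $\|\mathcal L^{-1}-\mathcal K\|_{L^2\to L^2}\ge1/C$.

## 5. Conclusion

For Gevrey data, nonnegative reaction and nontrapping flow in a fixed dimension, the Dirichlet Green's function of a convection–diffusion operator has a network approximation of size polylogarithmic in $1/\nu$ and $1/\delta$. The bound holds for every pattern of tangency between the flow and the boundary. Near each streamline, the relevant scales are captured by geometric meshes in the travel time, the distance to the boundary and the cross-stream coordinates.

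The construction is explicit, but it passes through a general-purpose algorithm and has a large exponent. We have not tested it numerically. It remains open whether bounded depth suffices, whether gradient-based training reaches these rates, and what happens at corners or for flows with stagnation points and closed streamlines.
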